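# Sharp Error Bounds for Approximate Value Iteration in Terms of the Influence of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Munos (2004) proved that the greedy policies of Approximate Value Iteration lose $O(H^2\varepsilon)$, where $H=1/(1-\gamma)$ and $\varepsilon$ bounds the weighted $L_2$-norm of the approximation errors. Later bounds for this algorithm retain the factor $H^2$. For the same algorithm and under the same hypothesis, we show that the root mean square loss over $H$ consecutive iterations is $O(\min\{H^2,\ \chi^2H^2+\chi H^{3/2}\}\,\varepsilon)$. Here $\chi^2$ measures, in chi-square divergence, how much an action can change the law of the next state. For individual iterations the bound is $O(\min\{1,\chi\}H^2\varepsilon)$. Both rates are optimal for all $\chi$ and $H$. When $\chi^2=O(1/H)$, as in time discretizations of drift-controlled diffusions, the unmodified algorithm therefore has an average loss that is linear in the horizon.

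## 1 Introduction

**Approximate Value Iteration** (AVI) solves a Markov Decision Problem (MDP) by alternating the Bellman operator $\mathcal T$ with a regression step $\mathcal A$:

$$V_{n+1}=\mathcal A\mathcal TV_n. \tag{1}$$

Theorem 2 of (Munos, 2004) bounds the loss of the policies $\pi_n$ that are greedy for $V_n$ by a multiple of $H^2\varepsilon$. One factor $H$ comes from the accumulation of errors in $V_n$. The other comes from charging the whole accumulated error to every decision.

A decision, however, depends only on how that error varies over the possible next states. The law of total variance prevents this variation from being large at most iterations. Our goal is to turn this observation into optimal bounds. The table lists the resulting orders of loss divided by $\varepsilon$, for $L_2$ errors, bounded concentrability and $\chi\le1$.

| | General $\chi$ | $\chi^2\asymp1/H$ |
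|---|---|---|
| Earlier bounds for (1) | $H^2$ | $H^2$ |
| Worst late iteration (optimal) | $\chi H^2$ | $H^{3/2}$ |
| Root mean square over $H$ iterations (optimal) | $\chi^2H^2+\chi H^{3/2}$ | $H$ |

The state space $X$ and action space $A$ are finite, with transition probabilities $p(x,a,y)$ and bounded rewards. The discount factor satisfies $1/2\le\gamma<1$. A policy $\pi$ has transition matrix $P^\pi$, reward vector $r^\pi$, operator $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$ and value function $V^\pi$. We write $\mathcal TV=\max_\pi\mathcal T^\pi V$, and call $\pi$ *greedy* for $V$ if $\mathcal T^\pi V=\mathcal TV$. The optimal value function is $V^*$, and $\pi^*$ is greedy for it. The convex hull $\mathcal P$ of the matrices $P^\pi$ is the set of transition matrices of randomized policies.

Section 2 reviews earlier bounds and Section 3 defines $\chi$. Section 4 gives componentwise bounds, from which Section 5 derives the main result, Theorem 2, and matching lower bounds. Section 6 treats implementations. The proofs are in the Appendix.

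Distributions are row vectors, and $\|f\|_{i,\mu}=(\mu|f|^i)^{1/i}$. Powers, roots and inequalities of vectors are componentwise.

## 2 Earlier approximation results

Let $\varepsilon_n=\mathcal TV_n-V_{n+1}$. If $\|\varepsilon_n\|_\infty\le\varepsilon$, the asymptotic loss is at most $2\gamma H^2\varepsilon$ (Bertsekas & Tsitsiklis, 1996). Bounds in weighted norms relate an initial distribution $\eta$ to the distribution $\mu$ that measures the errors.

**Hypothesis 1** *For all $m\ge0$ and all policies $\pi_1,\dots,\pi_m$, we have $\eta P^{\pi_1}\cdots P^{\pi_m}\le h(m)\mu$, and $C_1=(1-\gamma)\sum_m\gamma^mh(m)$ is finite.*

Necessarily $h\ge1$. By multilinearity, the inequality extends to products of matrices of $\mathcal P$. Munos (2004) takes $\eta=\mu$ and proves, for $i=1,2$ and $\|\varepsilon_n\|_{i,\mu}\le\varepsilon$,

$$\limsup_n\|V^*-V^{\pi_n}\|_{i,\mu}\le2\gamma\,\big(h(1)C_1^2\big)^{1/i}H^2\varepsilon. \tag{2}$$

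Munos (2007) allows $\eta\neq\mu$ and replaces $h(1)C_1^2$ by $C_2=H^{-2}\sum_m m\gamma^{m-1}h(m)$. Farahmand et al. (2010) and Scherrer et al. (2015) use moments of the density ratios in place of suprema. All these bounds are at least of order $H^2\varepsilon$ on every MDP. This order is attained in the worst case (Scherrer & Lesner, 2012), even when the errors come only from sampling (Xi & Xie, 2026).

A loss linear in $H$ is known if the iterates happen to converge (Munos, 2007). It can also be obtained by changing the method: through non-stationary policies (Scherrer & Lesner, 2012), minimax estimation of the Bellman error (Xie & Jiang, 2020), or Kullback–Leibler regularization (Vieillard et al., 2020). For drift-controlled diffusions, Mou (2026) uses ellipticity to analyze a different iteration, built on proximal steps in a Sobolev norm. Our results concern (1) itself and its stationary greedy policies. They require no convergence and no condition on the rewards.

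## 3 Approximation operators and the influence of actions

We use the operator $\mathcal A$ only through a bound $\|\varepsilon_n\|_{i,\mu}\le\varepsilon$ for all $n$. Munos (2004) also allows sampling distributions $(1-\lambda)\mu+\lambda\rho_n$. This case is covered, both in (2) and below, by replacing $\varepsilon$ with $(1-\lambda)^{-1/i}\varepsilon$.

Fix any *reference matrix* $\bar P\in\mathcal P$ for which the following is finite, with $0/0=0$:

$$\chi^2=\max_{x,a}\sum_y\frac{\big(p(x,a,y)-\bar P(x,y)\big)^2}{\bar P(x,y)}.$$

We call $\chi$ the **influence of the actions**, and we put

$$u=\chi^2+1-\gamma .$$

The algorithm does not need to know $\bar P$ or $\chi$. No assumption on the MDP is involved, because the uniformly random policy always gives $\chi^2\le|A|-1$.

A related quantity in total variation was used by Jiang et al. (2016) to study shallow planning. For a diffusion, total variation is of order $H^{-1/2}$. Inserting it in the classical $L_\infty$ argument therefore gives $H^{3/2}$ rather than $H$.

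Let $\sigma(f)=\big(\bar Pf^2-(\bar Pf)^2\big)^{1/2}$ be the vector of one-step standard deviations of $f$. The Cauchy–Schwarz inequality gives, for all $P\in\mathcal P$,

$$|(P-\bar P)f|\le\chi\,\sigma(f). \tag{3}$$

Applying it again to $|Pf|\le|\bar Pf|+\chi\sigma(f)$ gives

$$(Pf)^2\le(1+\chi^2)\,\bar Pf^2, \tag{4}$$

$$(Pf)^2\le(1+2\chi^2)\big(\bar Pf^2-\tfrac12\sigma(f)^2\big). \tag{5}$$

## 4 Componentwise bounds

Write $W_n=V_n-V^*$. We start from a variant of Lemmas 1 and 2 of (Munos, 2004).

**Lemma 1** *For every $V$ and every policy $\pi$,*

$$V^*-V^\pi\le(I-\gamma P^\pi)^{-1}\big[\gamma(P^\pi-P^{\pi^*})(V-V^*)+\mathcal TV-\mathcal T^\pi V\big]. \tag{6}$$

*Moreover, there are matrices $P_n\in\mathcal P$ such that*

$$W_{n+1}=\gamma P_nW_n-\varepsilon_n. \tag{7}$$

By (3) and (6),

$$0\le V^*-V^{\pi_n}\le2\gamma\chi\,(I-\gamma P^{\pi_n})^{-1}\sigma(W_n). \tag{8}$$

The usual total variance argument (Sobel, 1982; Azar et al., 2013) does not bound the right side of (8). It controls the variances of $W_n,W_{n-1},\dots$ along one trajectory. In (8), the single function $W_n$ is used at all times, along a trajectory whose law changes with $n$. The next result removes this dependence on the policy over periods of about $1/u$ steps.

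**Theorem 1** *Assume $u\le1/4$. Let $\theta=1-2u$ and $R=(1-\theta)(I-\theta\bar P)^{-1}$. There is $t\in[0,1]$ such that, for all $P\in\mathcal P$ and $f\ge0$,*

$$(I-\gamma P)^{-1}f\le\tfrac54H\,G_P\sqrt{Rf^2},$$

*where $G_P$ is the stochastic matrix $tI+(1-t)(1-\gamma)(I-\gamma P)^{-1}$.*

Every distribution of the form $\nu=\omega R$ satisfies $\theta\nu\bar P\le\nu$. Under such a distribution, the variances telescope across iterations.

**Lemma 2** *Assume $u\le1/4$. Let $\nu$ be a distribution with $\theta\nu\bar P\le\nu$, and let $M\ge H$ be an integer. If $\|W_k\|_{2,\nu}\le a$ and $\|\varepsilon_k\|_{2,\nu}\le ua$ for $n\le k\le n+M$, then*

$$\frac1M\sum_{k=n}^{n+M-1}\|\sigma(W_k)\|_{2,\nu}^2\le18\,u\,a^2 .$$

## 5 Approximation results in $L_1$ and $L_2$-norms

Fix any integer $M\ge H$, and define the asymptotic loss over a window of $M$ iterations:

$$\mathcal L_{i,\eta}=\limsup_n\Big(\frac1M\sum_{k=n}^{n+M-1}\|V^*-V^{\pi_k}\|_{i,\eta}^2\Big)^{1/2}.$$

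**Theorem 2** *Assume Hypothesis 1, and let $\|\varepsilon_n\|_{2,\mu}\le\varepsilon$ for all $n$.*

*(a) For any $\eta$,*

$$\limsup_n\|V^*-V^{\pi_n}\|_{2,\eta}\le2\min\{1,\chi\}\sum_{m\ge1}m\gamma^m\sqrt{h(m)}\ \varepsilon. \tag{9}$$

*(b) If $\eta=\mu$, then*

$$\mathcal L_{2,\mu}\le15\,C_1\,\frac{\chi\sqrt{\chi^2+1-\gamma}}{(1-\gamma)^2}\ \varepsilon. \tag{10}$$

*(c) If $\eta$ is arbitrary and $h$ is constant, then $\mathcal L_{1,\eta}$ is at most the right side of (10).*

*In (b) and (c), the same bound holds for the limit superior of the loss of a policy greedy for $\frac1M\sum_{k=n}^{n+M-1}V_k$.*

By Jensen's inequality, (9) is at most $\min\{1,\chi\}$ times the bound $2\gamma\sqrt{C_2}H^2\varepsilon$ of (Munos, 2007). When $\eta=\mu$, the smallest admissible $h$ is submultiplicative, which gives $C_2\le h(1)C_1^2$. So (a) implies (2) for $i=2$.

Part (b) has the same assumptions as (2), and it multiplies that bound by $O(\chi^2+\chi/\sqrt H)$. In particular,

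$$\chi^2\le B/H\quad\Longrightarrow\quad\mathcal L_{2,\mu}\le15\,C_1\sqrt{B(B+1)}\ H\varepsilon .$$

Part (c) covers the form of concentrability that is standard in batch reinforcement learning, including a single initial state.

When the influence is small enough, Hypothesis 1 can be dropped by sampling along trajectories of the reference policy.

**Proposition 1** *Let $H\ge6$ and $\chi^2\le1/(2H)$. Let $\eta$ be any distribution and $\nu=(1-\gamma)\eta(I-\gamma\bar P)^{-1}$. If $\|\varepsilon_n\|_{2,\nu}\le\varepsilon$ for all $n$, then $\mathcal L_{2,\eta}\le60\,\chi H^{3/2}\varepsilon$.*

### 5.1 Can these bounds be improved?

The dependence of Theorem 2 on $\chi$ and $\gamma$ is optimal up to absolute constants.

**Theorem 3** *Let $\gamma\in[1/2,1)$, $\chi_0\in(0,1]$ and $\varepsilon>0$. Each statement below holds for some run of AVI on a two-action MDP that has $\chi\le\chi_0$ and satisfies Hypothesis 1 with $\eta=\mu$ and $h\equiv2$.*

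*(a) $\|\varepsilon_n\|_{2,\mu}\le\varepsilon$ for all $n$, and $\limsup_n\|V^*-V^{\pi_n}\|_{2,\mu}\ge\chi_0H^2\varepsilon/14$.*

*(b) $\|\varepsilon_n\|_{2,\mu}\le\varepsilon$ for all $n$, and $\mathcal L_{2,\mu}\ge\mathcal L_{1,\mu}\ge\chi_0\sqrt{\chi_0^2+1-\gamma}\ H^2\varepsilon/70$.*

*(c) $\|\varepsilon_n\|_{1,\mu}\le\varepsilon$ for all $n$, and $\limsup_n\|V^*-V^{\pi_n}\|_{1,\mu}\ge H^2\varepsilon/10$.*

Part (a) shows that the average over iterations in (10) is necessary. Part (c) separates the two norms in (2): for $i=1$, a small influence alone does not improve the order of that bound.

### 5.2 When is every iteration good?

Both obstructions disappear when the noise smooths functions.

**Hypothesis 2** *There are a stochastic matrix $K$ and a number $\kappa$ such that, for all $P\in\mathcal P$, $k\ge0$ and $f$,*

$$\|(P-K)K^kf\|_{i,\mu}\le\frac{\kappa}{\sqrt{k+1}}\,\|f\|_{i,\mu}.$$

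This is a discrete form of the gradient estimate for the heat equation. We use it through Duhamel's formula, as is customary for parabolic equations.

**Theorem 4** *Let $1\le i<\infty$. Assume Hypothesis 1 with $\eta=\mu$, Hypothesis 2, and $\|\varepsilon_n\|_{i,\mu}\le\varepsilon$ for all $n$. Then*

$$\limsup_n\|V^*-V^{\pi_n}\|_{i,\mu}\le18\,C_1^{2/i}\,\kappa\sqrt{\kappa^2+1-\gamma}\ H^2\varepsilon .$$

**Lemma 3** *(a) If $\bar P$ is reversible with respect to $\mu$, then Hypothesis 2 holds for $i=2$ with $\kappa=\chi$.*

*(b) Let $X=(\mathbb Z/L\mathbb Z)^d$ and let $\eta=\mu$ be uniform. Suppose that every action moves the state by an increment in $\{-1,1\}^d$, and that each increment has probability in $[2^{-d}(1-b),2^{-d}(1+b)]$, where $0<b\le1/(6d)$. Then Hypothesis 2 holds for every $i$ with $\kappa=db$, and Hypothesis 1 holds with $h\equiv3(2+6dbL)^d$.*

Discretized continuous processes (Kushner & Dupuis, 2001) are the main class of examples in (Munos, 2004). Consider a Brownian motion on the unit torus with a bounded controlled drift and a fixed discount rate. Mesh $1/L$ and time step $1/L^2$ give an MDP as in Lemma 3(b), with $b=O(1/L)$ and $H\asymp L^2$. Theorem 4 then gives

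$$\limsup_n\|V^*-V^{\pi_n}\|_{i,\mu}=O(H\varepsilon),\qquad i=1,2,$$

with a constant that does not depend on the mesh.

### 5.3 Illustration on the Chain Walk MDP

Close the chain walk of (Lagoudakis & Parr, 2003) into a ring of $N\ge6$ states, with arbitrary rewards. Let the actions left and right succeed with probability $(1+b)/2$, and otherwise move the opposite way. The uniformly random policy is the simple random walk, and $\chi=b$.

Take $b=1/N$ and $\gamma=1-1/N^2$. The control still matters, since over one horizon its drift covers the whole ring. Lemma 3 gives $\kappa=1/N$ and $h\equiv24$. The bounds for (1) in Section 2 are at least of order $N^4\varepsilon$, whereas Theorem 4 gives $O(N^2\varepsilon)$.

## 6 Practical algorithms

### 6.1 Model-based AVI

The iteration needs no change. To obtain the guarantee (10) in root mean square, stop at a time drawn uniformly from a late window of $\lceil H\rceil$ iterations. For a deterministic guarantee, act greedily for the average of the iterates in that window. Either way, the output is a single deterministic stationary policy. Under Hypothesis 2, the last iterate is enough.

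### 6.2 Reinforcement Learning

Fitted Q-iteration computes $Q_{n+1}=\mathcal A\mathcal RQ_n$, where $\mathcal R$ is the Bellman optimality operator on functions of $(x,a)$. Its policy $\pi_n$ maximizes $Q_n(x,\cdot)$ at each state. The following result uses the concentrability assumption of (Chen & Jiang, 2019; Xi & Xie, 2026).

**Corollary 1** *Let $\rho$ be a distribution on $X\times A$. Suppose that, starting from $\eta$, the law of $(x_m,a_m)$ is at most $C\rho$ for every $m$ and every sequence of policies. If $\|\mathcal RQ_n-Q_{n+1}\|_{2,\rho}\le\varepsilon$ for all $n$, then*

$$\mathcal L_{1,\eta}\le\big(15\,C\chi\sqrt u\,H^2+2\sqrt C\,H\big)\varepsilon .$$

Thus standard fitted Q-iteration, stopped at a random time, also propagates errors linearly in $H$ when $\chi^2=O(1/H)$.

## 7 Conclusion

For bounded concentrability and $L_2$ errors, Theorems 2 and 3 determine the worst-case loss of AVI as a function of the horizon and of the influence of the actions. The quadratic order requires actions that change the next-state law by a constant amount in a single step. When the horizon is long because a noisy system is controlled at a fine time step, a full factor $H$ is saved.

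For $\chi\ge1$, which includes deterministic control, we obtain no gain in the horizon, and Theorem 3 shows that none is possible in general. We have not determined the optimal dependence of (10) on $C_1$. It is linear, as in (2) for $i=2$, while (9) involves only square roots of $h$.

## A Appendix: proof of the results

**Proof of Lemma 1.** We have $V^*-V^\pi=(I-\gamma P^\pi)^{-1}(V^*-\mathcal T^\pi V^*)$, and the inverse has nonnegative entries. Also,

$$V^*-\mathcal T^\pi V^*=\mathcal T^{\pi^*}V-\mathcal T^\pi V+\gamma(P^\pi-P^{\pi^*})(V-V^*).$$

Since $\mathcal T^{\pi^*}V\le\mathcal TV$, this proves (6).

Next, $\gamma P^{\pi^*}W_n\le\mathcal TV_n-V^*\le\gamma P^{\pi_n}W_n$. At each state, choose the convex combination of the rows of $P^{\pi^*}$ and $P^{\pi_n}$ that gives the middle term. These rows form a matrix $P_n\in\mathcal P$ satisfying (7). □

**Proof of Theorem 1.** Let $\beta=\theta/\sqrt{1+\chi^2}$. Then $\beta\le\gamma$ and $\beta\ge(1-2u)(1-u/2)$, so $1-\beta\le5u/2$.

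Iterating (4) gives

$$P^jf\le(1+\chi^2)^{j/2}\sqrt{\bar P^jf^2}. \tag{11}$$

By concavity of the square root,

$$(I-\beta P)^{-1}f\le\sum_{j\ge0}\theta^j\sqrt{\bar P^jf^2}\le\frac1{2u}\sqrt{Rf^2}.$$

With $t=\beta(1-\gamma)/(\gamma(1-\beta))\in[0,1]$, we have

$$(I-\gamma P)^{-1}(I-\beta P)=\frac\beta\gamma I+\Big(1-\frac\beta\gamma\Big)(I-\gamma P)^{-1}=(1-\beta)H\,G_P .$$

Apply this nonnegative matrix to the preceding inequality. □

**Proof of Lemma 2.** Put $w_k=\|W_k\|_{2,\nu}$. Apply (5) to $P_k$ and $W_k$, and integrate against $\nu$:

$$\tfrac12\|\sigma(W_k)\|_{2,\nu}^2\le\frac{w_k^2}{\theta}-\frac{\|P_kW_k\|_{2,\nu}^2}{1+2\chi^2}.$$

By (7), $\|P_kW_k\|_{2,\nu}\ge\max\{0,w_{k+1}-ua\}$. The square of this maximum is at least $w_{k+1}^2-2ua^2$. We also have $1/\theta\le1+4u$ and $1-2u\le(1+2\chi^2)^{-1}\le1$. Hence

$$\tfrac12\|\sigma(W_k)\|_{2,\nu}^2\le w_k^2-w_{k+1}^2+8ua^2 .$$

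Average over $n\le k<n+M$. The telescoping terms contribute at most $a^2/M\le ua^2$. □

For Theorem 2(c) we need one distribution that covers all policies. The argument comes from optimal design (Kiefer & Wolfowitz, 1960). See Amortila et al. (2024) for coverage of this kind by mixtures of visitation distributions.

**Lemma 4** *Assume Hypothesis 1 and $u\le1/4$. The set $\mathcal D=\{\eta G_P:P\in\mathcal P\}$ contains a distribution $\omega$ such that $\|g\|_{1,\delta}\le\sqrt{C_1}\,\|g\|_{2,\omega}$ for all $\delta\in\mathcal D$ and all $g$.*

**Proof of Lemma 4.** The distribution $(1-\gamma)\eta(I-\gamma P)^{-1}$ is the unique solution of $z=(1-\gamma)\eta+\gamma zP$. Consider a mixture of two such solutions. It solves the same equation for the matrix whose row $x$ mixes the two rows in proportion to their contributions to the mass at $x$. So $\mathcal D$ is convex. It is also compact.

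Let $\bar\delta(x)=\max_{\delta\in\mathcal D}\delta(x)$. Then $\bar\delta\le t\eta+(1-t)C_1\mu$, so $\sum_x\bar\delta(x)\le C_1$. Restrict all sums to the support of $\bar\delta$, and let $\omega\in\mathcal D$ maximize $\sum_x\bar\delta(x)\log\omega(x)$. By convexity, some element of $\mathcal D$ is positive on this support, so $\omega$ is positive there too.

The derivative of the objective in the direction $\delta-\omega$ is nonpositive. Therefore

$$\sum_x\frac{\delta(x)^2}{\omega(x)}\le\sum_x\frac{\bar\delta(x)\delta(x)}{\omega(x)}\le\sum_x\bar\delta(x)\le C_1 .$$

The Cauchy–Schwarz inequality concludes the proof. □

**Proof of Theorem 2.** Suppose that a distribution $\nu$ satisfies $\nu\Pi\le c_k\mu$ for every $k$ and every product $\Pi$ of $k$ matrices of $\mathcal P$. Unrolling (7) and using Jensen's inequality gives

$$\|W_n\|_{2,\nu}\le\gamma^n\|W_0\|_\infty+\varepsilon\sum_{k\ge0}\gamma^k\sqrt{c_k}. \tag{12}$$

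*Part (a).* For $P,P'\in\mathcal P$, Jensen's inequality gives

$$\|P^jP'W_n\|_{2,\eta}\le\|W_n\|_{2,\eta P^jP'},\qquad\|P^j\sigma(W_n)\|_{2,\eta}\le\|W_n\|_{2,\eta P^j\bar P}.$$

Both right sides obey (12) with $c_k=h(j+k+1)$. Put

$$\Sigma=\sum_{j,k\ge0}\gamma^{j+k+1}\sqrt{h(j+k+1)}=\sum_{m\ge1}m\gamma^m\sqrt{h(m)}.$$

Expanding the inverse in (6) gives the bound $2\Sigma\varepsilon$. Expanding it in (8) gives the bound $2\chi\Sigma\varepsilon$.

*Parts (b) and (c).* Let $\|\cdot\|$ denote $\|\cdot\|_{2,\mu}$ in (b) and $\|\cdot\|_{1,\eta}$ in (c). Define

$$\Phi(W)=2\gamma\chi\max_{P\in\mathcal P}\big\|(I-\gamma P)^{-1}\sigma(W)\big\| .$$

By (3) and (6), a policy greedy for $V$ has loss at most $\Phi(V-V^*)$. Each component of $\sigma$ is a seminorm, so $\Phi$ is convex. All the remaining claims, including those on averaged iterates, therefore follow from

$$\limsup_n\Big(\frac1M\sum_{k=n}^{n+M-1}\Phi(W_k)^2\Big)^{1/2}\le15\,C_1\chi\sqrt u\,H^2\varepsilon. \tag{13}$$

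Suppose first that $u>1/4$. The proof of (a) gives $\limsup_n\Phi(W_n)\le2\chi\Sigma\varepsilon$. By Cauchy–Schwarz,

$$\Sigma\le\Big(\sum_mm^2\gamma^m\Big)^{1/2}(HC_1)^{1/2}\le\sqrt{2C_1}\,H^2 .$$

Since $2\sqrt u>1$ and $C_1\ge1$, this implies (13).

Now let $u\le1/4$. In case (b), take $\omega=\mu$ and note that $\mu G_P\le C_1\mu$. In case (c), take $\omega$ from Lemma 4. In both cases $\|G_Pg\|\le\sqrt{C_1}\|g\|_{2,\omega}$ for all $P\in\mathcal P$ and $g\ge0$. With $\nu=\omega R$, Theorem 1 yields

$$\Phi(W)\le\tfrac52\,\chi H\sqrt{C_1}\ \|\sigma(W)\|_{2,\nu}. \tag{14}$$

We claim that (12) holds for this $\nu$ with constants satisfying

$$\sum_k\gamma^kc_k\le2HC_1,\qquad c_0\le2uHC_1. \tag{15}$$

In case (c), $\nu$ is a mixture of distributions $\eta P^l\bar P^j$. We can take $c_k=C_1$, and (15) follows from $uH\ge1$.

In case (b), take $c_k=2u\sum_j\theta^jh(j+k)$. The bound on $c_0$ follows from $\theta\le\gamma$. Since $1-\theta/\gamma\ge\gamma-\theta\ge u$, we also have

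$$\sum_k\gamma^kc_k=2u\sum_m\gamma^mh(m)\sum_{j\le m}(\theta/\gamma)^j\le2HC_1 .$$

This proves (15).

Let $a>\sqrt{2C_1}\,H\varepsilon$. By (12), (15) and Cauchy–Schwarz, $\|W_k\|_{2,\nu}\le a$ for all large $k$. Using $uH\ge1$ again, $\|\varepsilon_k\|_{2,\nu}\le\sqrt{c_0}\,\varepsilon\le ua$. Lemma 2 and (14) then bound the left side of (13) by $\frac52\chi H\sqrt{18uC_1}\,a$. Letting $a$ decrease to $\sqrt{2C_1}H\varepsilon$ proves (13). □

**Proof of Proposition 1.** We have $\gamma\nu\bar P\le\nu$ and $\gamma(1+\chi^2)\le1-1/(2H)$. By (4), for every $P\in\mathcal P$,

$$\|\gamma Pf\|_{2,\nu}\le\sqrt{\gamma(1+\chi^2)}\,\|f\|_{2,\nu}\le\Big(1-\frac1{4H}\Big)\|f\|_{2,\nu}.$$

So (7) gives $\limsup_n\|W_n\|_{2,\nu}\le4H\varepsilon$. Since $u\le3/(2H)\le1/4$ and $\theta\le\gamma$, Lemma 2 applies for large $n$ with any $a>4H\varepsilon$. The window averages of $\|\sigma(W_k)\|_{2,\nu}^2$ thus have limit superior at most $432H\varepsilon^2$.

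By (11) and Cauchy–Schwarz, for $f\ge0$,

$$\|(I-\gamma P)^{-1}f\|_{2,\eta}\le\Big(\sum_j\gamma^j(1+\chi^2)^j\Big)^{1/2}\Big(\sum_j\gamma^j\eta\bar P^jf^2\Big)^{1/2}\le\sqrt2\,H\|f\|_{2,\nu}.$$

The result follows from (8), since $2\sqrt{864}<60$. □

**Proof of Theorem 3.** We use a costly self-loop, as in the examples of (Bertsekas & Tsitsiklis, 1996; Scherrer & Lesner, 2012). Let $\alpha=\chi_0^2/2$. At state $0$ there are two actions:

- *go* has reward $0$, moves to a state $y_1$ with probability $\alpha$, and otherwise stays at $0$;
- *wait* has reward $-c<0$ and stays at $0$.

All other states are uncontrolled, have reward $0$, and never lead to $0$. Thus $V^*=0$. With *go* as the reference, $\chi^2=\alpha/(1-\alpha)\le\chi_0^2$.

We start from $V_0=0$ and make no error at state $0$. The two constructions below provide $s\ge2$ and $D>0$ such that:

- $V_n(y_1)=0$ unless $s$ divides $n$;
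- along the multiples of $s$, $V_n(y_1)$ lies in $[-D,0]$ and tends to $-D$.

We have $V_{n+1}(0)\ge\gamma[(1-\alpha)V_n(0)+\alpha V_n(y_1)]$. When $s$ divides $n$, unrolling this inequality gives

$$V_n(0)\ge-D\sum_{j\ge1}\alpha(1-\alpha)^{js-1}\ge-D\,\frac{1-\alpha}{2-\alpha}\ge-\frac D2 .$$

The backed-up value of *wait* minus that of *go* is $\gamma\alpha(V_n(0)-V_n(y_1))-c$. Choose $c=\gamma\alpha D/3$. Then *wait* is the only greedy action at every large multiple $n$ of $s$, and

$$(V^*-V^{\pi_n})(0)=Hc\ge\alpha HD/6. \tag{16}$$

*First construction.* Let $s=\lceil H\rceil\le3H/2$. Use a deterministic chain $y_1\to\dots\to y_s\to z$, with $z$ absorbing. Put

$$q=\frac1{2+2\alpha s},\qquad\mu(0)=q,\qquad\mu(y_j)=\alpha q,\qquad\mu(z)=\frac12 .$$

Under any sequence of policies, the mass at $0$ stays at most $q$, and the mass at each $y_j$ stays at most $\alpha q$. So $h\equiv2$ is admissible.

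Set $\varepsilon_m(y_j)=E$ if $s$ divides $m+j$, and set all other errors to zero. Exactly one state has a nonzero error at each iteration. We have

$$V_n(y_1)=-\sum_{0\le k<\min(n,s)}\gamma^k\varepsilon_{n-1-k}(y_{k+1}),$$

so the two required properties hold with $D=(1-\gamma^s)HE\ge(1-e^{-1})HE$.

Take $E=\varepsilon/(\alpha q)$. The errors have $L_{1,\mu}$-norm $\varepsilon$, and (16) gives an $L_{1,\mu}$ loss of at least $(1-e^{-1})H^2\varepsilon/6$. This proves (c).

Take instead $E=\varepsilon/\sqrt{\alpha q}$. The errors have $L_{2,\mu}$-norm $\varepsilon$, and the $L_{2,\mu}$ loss is at least $(1-e^{-1})\sqrt\alpha H^2\varepsilon/6\ge\chi_0H^2\varepsilon/14$. This proves (a).

If $\chi_0^2H\le1$, this last run also proves (b). Indeed, $q\ge2/7$, and the $L_{1,\mu}$ loss is $\sqrt q$ times the $L_{2,\mu}$ loss. The multiples of $s$ form a fraction at least $1/(2s)\ge1/(3H)$ of every window. Since $\chi_0^2+1/H\le2/H$,

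$$\mathcal L_{1,\mu}\ge\sqrt{\frac2{21H}}\ \frac{\chi_0H^2\varepsilon}{14}\ge\frac{\chi_0\sqrt{\chi_0^2+1/H}}{70}\,H^2\varepsilon .$$

*Second construction.* Suppose $\chi_0^2H>1$. Let $s=2$, use a deterministic cycle $y_1\leftrightarrow y_2$, and let $\mu$ be uniform on the three states. Each state of the cycle always holds mass at least $1/3$, so $h\equiv2$ is admissible.

Set $\varepsilon_m(y_j)=\sqrt3\,\varepsilon$ if $m+j$ is even, and zero otherwise. The errors have $L_{2,\mu}$-norm $\varepsilon$, and the two properties hold with $D=\sqrt3H\varepsilon$. At least a third of the indices in a window are even. By (16),

$$\mathcal L_{1,\mu}\ge\frac1{\sqrt3}\cdot\frac13\cdot\frac{\alpha HD}6=\frac{\chi_0^2H^2\varepsilon}{36}.$$

Since $\chi_0^2+1/H\le2\chi_0^2$, this proves (b). □

**Proof of Theorem 4.** All norms are $\|\cdot\|_{i,\mu}$. A product of $k$ matrices of $\mathcal P$ has operator norm at most $h(k)^{1/i}$, and $\sum_k\gamma^kh(k)^{1/i}\le HC_1^{1/i}$ by concavity. So (7) gives $\limsup_n\|W_n\|\le a$, where $a=HC_1^{1/i}\varepsilon$.

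Let $\zeta=\limsup_n\max_{P\in\mathcal P}\|(P-K)W_n\|$. Hypothesis 2 with $k=0$ shows that $\zeta$ is finite. Put $g_n=\gamma(P_n-K)W_n-\varepsilon_n$. By (7),

$$W_n=\gamma^mK^mW_{n-m}+\sum_{k<m}\gamma^kK^kg_{n-1-k}.$$

Hypothesis 2 and $\sum_{k<m}(k+1)^{-1/2}\le2\sqrt m$ give

$$\zeta\le\frac{\kappa a}{\sqrt{m+1}}+2\kappa\sqrt m\,(\zeta+\varepsilon).$$

Let $v=\kappa^2+1/H$ and $m=\lfloor1/(16v)\rfloor$. Then

$$2\kappa\sqrt m\le\frac12,\qquad\frac1{\sqrt{m+1}}\le4\sqrt v,\qquad2\sqrt m\,\varepsilon\le\frac{\varepsilon}{2\sqrt v}\le\frac{\sqrt v\,a}2 .$$

Hence $\zeta\le9\kappa\sqrt v\,a$. By (6), the asymptotic loss is at most $2HC_1^{1/i}\zeta$. □

**Proof of Lemma 3.** (a) Take $K=\bar P$ and $g=K^kf$. By (3) and the invariance of $\mu$,

$$\|(P-K)g\|_{2,\mu}^2\le\chi^2\big(\|g\|_{2,\mu}^2-\|Kg\|_{2,\mu}^2\big).$$

The matrix $K$ is self-adjoint in $L_{2,\mu}$. The claim follows from the spectral theorem, since $z^k(1-z)\le1/(k+1)$ on $[0,1]$.

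(b) Let $K$ be the walk with uniform increments, and let $\xi,\xi'$ be independent and uniform on $\{-1,1\}^d$. The rows of $P-K$ sum to zero, so

$$|(P-K)g(x)|\le b\,\mathbb E\,|g(x+\xi)-g(x+\xi')| .$$

Write $D_jg(x)=g(x+2e_j)-g(x)$. Each coordinate of $\xi$ differs from that of $\xi'$ with probability $1/2$. By translation invariance of $\mu$,

$$\|(P-K)g\|_{i,\mu}\le\frac b2\sum_{j=1}^d\|D_jg\|_{i,\mu}.$$

The binomial law with parameters $(k,1/2)$ is unimodal, and its largest atom is at most $(k+1)^{-1/2}$. So $D_jK^k$ is a convolution whose kernel has total absolute mass at most $2(k+1)^{-1/2}$. This proves Hypothesis 2 with $\kappa=db$.

For Hypothesis 1, use operator norms on $L_{1,\mu}$. Let $m_0=\lfloor(6\kappa)^{-2}\rfloor\ge1$. For $\Pi_m=S_1\cdots S_m$ with all $S_j\in\mathcal P$,

$$\Pi_m-K^m=\sum_{j=1}^m\Pi_{j-1}(S_j-K)K^{m-j}.$$

Thus $\|\Pi_m-K^m\|\le2\kappa\sqrt m\max_{j<m}\|\Pi_j\|$. By induction, $\|\Pi_m-K^m\|\le1/2$ and $\|\Pi_m\|\le3/2$ for all $m\le m_0$.

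A unimodal law on the integers gives each residue class modulo $l$ a mass at most $1/l$ plus its largest atom. Apply this to the binomial count in each coordinate, with $l=L/\gcd(2,L)$. We obtain $K^{m_0}(x,y)\le(2/L+6\kappa)^d$, and so

$$\|K^{m_0}f\|_\infty\le\Lambda\|f\|_{1,\mu},\qquad\Lambda=(2+6\kappa L)^d .$$

A block of $m_0$ matrices therefore maps $f$ to a sum of two terms. The first has supremum norm at most $\Lambda\|f\|_{1,\mu}$, and later stochastic matrices cannot increase this norm. The second has $L_{1,\mu}$-norm at most $\frac12\|f\|_{1,\mu}$.

Split the second term in the same way at each further block, and bound the last incomplete block by $3/2$. Every product then has norm at most $2\Lambda+3/2\le3\Lambda$. Applying this to indicators of states gives Hypothesis 1. □

**Proof of Corollary 1.** Let $Z=\sum_x\min_a\rho(x,a)$. Any action may be chosen at time $m$, so the law of $x_m$ is at most $C\min_a\rho(\cdot,a)$. In particular $0<Z\le1$, and Hypothesis 1 holds with $\mu=\min_a\rho(\cdot,a)/Z$ and $h\equiv CZ$.

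Put $V_n=\max_aQ_n(\cdot,a)$ and $e_n=\max_a|\mathcal RQ_n-Q_{n+1}|(\cdot,a)$. Then

$$\|e_n\|_{2,\mu}\le\varepsilon/\sqrt Z,\qquad|\mathcal TV_n-V_{n+1}|\le e_n,\qquad\mathcal TV_n-\mathcal T^{\pi_{n+1}}V_n\le2e_n .$$

Apply (6) with $V=V_n$ and $\pi=\pi_{n+1}$. This gives

$$\|V^*-V^{\pi_{n+1}}\|_{1,\eta}\le\Phi(V_n-V^*)+2H\sqrt C\,\varepsilon .$$

Finally, apply (13) to the sequence $(V_n)$, with $C_1=CZ$ and error level $\varepsilon/\sqrt Z$. □
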